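# Randomized Maximum Persistency and a Dichotomy Theorem for Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistency methods in discrete energy minimization prove that some variables take given values in an optimal solution. Many of them are special cases of one sufficient condition, the existence of a relaxed-improving mapping. We show that the randomized form of this condition is complete and marks the limit of polynomial time computation, in the following sense. To an energy and a local LP relaxation of any order we associate its *covers*: the instances, built from weighted copies of its terms, that the relaxation cannot tell from the original. For every energy, each variable falls under one of two cases. Either a randomized relaxed-improving mapping fixes it, and then one label is optimal for all its copies in all covers. Or it is NP-hard to find persistent labels for its copies, even if a small constant fraction of them may be left out.

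In particular, every single instance with an integrality gap makes minimization NP-hard on its own covers. This strengthens the dichotomy of Thapper and Živný from languages to individual instances and variables, with a short independent proof. For generic pseudo-Boolean energies the fixed variables are exactly those found by Shekhovtsov's two-phase method. With three labels randomization is necessary. We compute the best strongly persistent reduction in time exponential only in the number of labels and the treewidth of the undetermined part.

**Contents.** 1 Introduction · 2 Persistency on Covers · 3 Dichotomy Theorem · 4 Computing the Maximum · 5 Comparison Theorems · 6 Conclusions · A Proofs

## 1 Introduction

Minimizing a sum of low-order functions of discrete variables is the inference problem of graphical models, also known as valued constraint satisfaction. It is NP-hard, but one can often prove that a certain partial assignment extends to an optimal solution. Such an assignment is called *persistent*. The classical example is the integer part of the roof dual solution [15, 7].

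Shekhovtsov [20] showed that many seemingly unrelated persistency methods rest on one mechanism: a substitution of labels that does not increase the objective at any point of an LP relaxation. That comparison is made method by method, and the condition is only sufficient. Two questions remain. Is an improving mapping the only way in which a relaxation can prove persistency? Could an efficient algorithm of an entirely different kind determine more variables?

For one fixed instance the second question is void, since an algorithm may store the answer. We therefore ask it for the family of instances that look the same to the relaxation. The competing algorithm sees its whole input, may use any technique, and may give different answers on different members of the family. We prove that, unless P = NP, it can determine a variable throughout the family only if an improving mapping already does.

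**Related Work** The methods unified in [20] include dead end elimination [4], Kovtun's auxiliary problems [13], iterative pruning [22] and bisubmodular relaxations [10]. Eliminating a label in favor of a mixture of labels at one node goes back to [14], and a local test of this kind is used in [5]. Rodríguez-Heck et al. [18] proved that, under mild conditions, no inexact stable set relaxation other than the edge relaxation has a persistent integer part. Their result concerns the integer part of a relaxed solution, whereas we allow arbitrary algorithms.

Graph covers explain the limits of LP decoding and message passing [24, 19]. Barto, Butti and Dalmau [2] characterized the problems solved by the first Sherali–Adams level through invariance under color refinement. Our covers are a weighted version of these notions.

The closest hardness result is due to Thapper and Živný [23], building on [11]: a finite-valued language is either solved by the basic LP relaxation or NP-hard. Their reduction may combine the functions of the language freely, and it does not say which variables of an instance are hard. Raghavendra [16] turns a semidefinite gap instance into hardness of approximation by a reduction from Unique Games.

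We borrow three tools. Section 2 adapts the treatment of cores by unary fractional polymorphisms [23, Lemmas 5 and 6]. Constants are simulated in a core as in [8, 23]. The graph on pairs of labels in §3.1 has antecedents in [12, 23, 5]. What is new in the proof is the use of edges of a polytope of optimal solutions, a height function on them, and a deformation argument.

**Contribution** For energies of any order, any label sets and any local relaxation, we prove the following.

- A restriction of label sets is valid on all covers iff a randomized relaxed-improving mapping certifies it (Theorem 2.6).
- Every variable that such mappings do not fix is NP-hard to determine on covers (Theorem 3.1). This is the main result.
- For generic energies with two labels, the two-phase method of [20] attains this limit (Theorem 4.1).
- With three labels, deterministic mappings may eliminate nothing while a randomized one fixes all but four variables (Statement 4.2). The multilabel maximum is computed by Algorithm 1.

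**Outline** In §2 we introduce covers and randomized mappings. In §3 we prove the dichotomy. Algorithms are given in §4 and comparisons in §5. We conclude in §6, and §A contains the remaining proofs.

### 1.1 Notation

Let $\mathcal V$ be a finite set of nodes. A *box* $U$ is a family of finite non-empty sets $U_s$, $s\in\mathcal V$, regarded as disjoint. For $c\subset\mathcal V$ let $U_c=\prod_{s\in c}U_s$. Inclusion is non-strict and is understood node by node. A *map* $q\colon U\to U'$ sends each $U_s$ into $U'_s$ and acts on tuples coordinate-wise. The Iverson bracket is $[\![\cdot]\!]$. NP-hardness is meant under polynomial time Turing reductions.

### 1.2 Energy Minimization

Let $(\mathcal V,\mathcal E)$ be a hypergraph containing $\varnothing$ and all singletons, and let $X$ be a box of *labels*. Terms $f_c\colon X_c\to\mathbb Q$ define the energy
$$E_f(x)=\sum_{c\in\mathcal E}f_c(x_c),\qquad x\in X_{\mathcal V}.$$
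A partial assignment is *weakly persistent* if it extends to a minimizer. We write $x[\mathcal A{\leftarrow}y]$ for $x$ overwritten with $y$ on $\mathcal A$.

### 1.3 Local Relaxations

Fix a set $J$ of pairs of hyperedges $d\subsetneq c$ that contains all such pairs with $|d|\le1$. For any box $U$ let $L(U)$ be the linear space of vectors $w=(w_c\colon U_c\to\mathbb R)_{c\in\mathcal E}$ satisfying
$$\sum_{\xi\in U_c:\ \xi_d=\zeta}w_c(\xi)=w_d(\zeta)\qquad\text{for all }(d,c)\in J,\ \zeta\in U_d. \tag{1}$$
Let $\Lambda(U)=\{w\in L(U)\mid w\ge0,\ w_\varnothing=1\}$ and $\Lambda=\Lambda(X)$. The *local relaxation* is $\min_{\mu\in\Lambda}\langle f,\mu\rangle$. The smallest $J$ gives the basic LP relaxation (BLP). Larger $J$, together with zero terms, give the full local relaxation of [20] and every Sherali–Adams level.

A map $q\colon U\to U'$ has the linear extension
$$([q]w)_c(\xi')=\sum_{\xi:\ q(\xi)=\xi'}w_c(\xi).$$
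It commutes with taking marginals, so it sends $L(U)$ to $L(U')$ and $\Lambda(U)$ to $\Lambda(U')$. Also $[p\circ q]=[p][q]$. For $U\subset U'$ we regard $L(U)$ as a subspace of $L(U')$, extending by zeros.

## 2 Persistency on Covers

### 2.1 Covers

The constraints (1) can also be read as a description of a weighted hypergraph.

**Definition 2.1.** A *cover* of $f$ is a box $U$ with a vector $w\in\Lambda(U)$. An element $u\in U_s$ is a *copy* of $s$ of weight $w_s(u)$. A *labeling* of the cover is a map $q\colon U\to X$, and its energy is
$$E_w(q)=\sum_{c\in\mathcal E}\sum_{\xi\in U_c}w_c(\xi)\,f_c(q(\xi))=\langle f,[q]w\rangle. \tag{2}$$
Copies of weight zero do not affect the energy and are disregarded.

With one copy per node we recover $f$. For BLP, the condition says that each copy of $s$ takes the same share of every term containing $s$. Ordinary graph covers, suitably normalized, are examples.

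To justify the definition, take arbitrary probability distributions $w_c$ on $U_c$. The *lifted relaxation* of (2) has a distribution $\nu_{c,\xi}$ on $X_c$ for each $\xi\in U_c$. It requires $\nu_{c,\xi}$ to have marginal $\nu_{d,\xi_d}$ for $(d,c)\in J$, and it minimizes $\sum_{c,\xi} w_c(\xi)\langle f_c,\nu_{c,\xi}\rangle$.

**Statement 2.2.** The vector $w$ is a cover iff the lifted and the original relaxation have the same value for all label sets and all costs.

**Definition 2.3.** A box $Y\subset X$ is *weakly persistent on covers* if every cover has an optimal labeling with values in $Y$. It is *strongly persistent on covers* if all optimal labelings of all covers have values in $Y$.

### 2.2 Randomized Improving Mapping

**Definition 2.4.** A *randomized mapping* is a probability distribution $\omega$ on maps $p\colon X\to X$. It is *improving* if
$$\sum_p\omega(p)\langle f,[p]\mu\rangle\le\langle f,\mu\rangle\qquad\text{for all }\mu\in\Lambda. \tag{3}$$
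It maps *into* $Y$ if every $p$ in its support does.

A single map satisfying (3) is a relaxed-improving mapping in the sense of [20]. Improving randomized mappings form a closed set, and composing two of them independently gives another.

**Statement 2.5.** Let $p$ be in the support of an improving $\omega$. If $q$ is an optimal labeling of a cover, then so is $p\circ q$. If $\mu$ is an optimal relaxed solution, then so is $[p]\mu$.

*Proof.* Apply (3) to $[q]w$, respectively to $\mu$. No term on the left is below the minimum, so every term equals it. ∎

Every relaxed solution $\mu$ is itself a cover. Its copies are the labels, and its labelings are the maps $X\to X$. This observation and the minimax theorem give a converse.

**Theorem 2.6 (Completeness).** For a box $Y\subset X$ the following are equivalent:

(a) $Y$ is weakly persistent on covers;

(b) for every $\mu\in\Lambda$ some map $p\colon X\to Y$ satisfies $\langle f,[p]\mu\rangle\le\langle f,\mu\rangle$;

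(c) there is an improving randomized mapping into $Y$.

Moreover, $Y$ is strongly persistent on covers iff the mapping in (c) can be chosen so that (3) is strict for all $\mu\notin\Lambda(Y)$.

### 2.3 Maximum Persistency

**Definition 2.7.** Let $\mathcal A^*$ be the set of nodes $s$ such that some improving randomized mapping sends all of $X_s$ to one fixed label. A *core* is an inclusion-minimal box that is weakly persistent on covers. The *kernel* $Y^*$ is the box of all labels used by optimal labelings of covers.

The kernel is thus the smallest box that is strongly persistent on covers. A *symmetry* of a core $Y$ is a bijective map $\pi\colon Y\to Y$ with $\langle f,[\pi]\mu\rangle=\langle f,\mu\rangle$ for all $\mu\in\Lambda(Y)$.

**Lemma 2.8.** Let $Y$ be a core.

(a) There is a rational $\mu^\circ\in\Lambda(Y)$ such that the minimizers of $\langle f,[p]\mu^\circ\rangle$ over $p\colon Y\to Y$ are exactly the symmetries. It has $\mu_s^\circ(a)>0$ for all $a\in Y_s$.

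(b) $\mathcal A^*=\{s \mid |Y_s|=1\}$.

## 3 Dichotomy Theorem

**Theorem 3.1 (Dichotomy).** Fix an energy $f$ and a local relaxation.

(a) There are labels $y_s$, $s\in\mathcal A^*$, such that in every cover the assignment of $y_s$ to all copies of each $s\in\mathcal A^*$ is weakly persistent.

(b) If $\mathcal A^*\ne\mathcal V$, then for some $\varepsilon>0$ the following problem is NP-hard. Given a cover with rational weights, find a node $s\notin\mathcal A^*$, a set of its copies of total weight at least $1-\varepsilon$, and a weakly persistent assignment of these copies.

**Corollary 3.2.** If the relaxation is tight for $f$, then any minimizer of $E_f$, repeated on all copies, is optimal in every cover. Otherwise, finding an optimal labeling of a given cover of $f$ is NP-hard.

*Proof.* The first claim follows from (2). If $\mathcal A^*=\mathcal V$, a core is a single labeling. The constant map onto it is then improving, so the relaxation is tight. A gap therefore implies $\mathcal A^*\neq\mathcal V$. ∎

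Part (a) of the theorem follows from Lemma 2.8(b). For part (b) we fix a core $Y$ and the vector $\mu^\circ$. In §3.1–§3.3 all labelings take values in $Y$.

We study gadgets with two extreme optimal states, which can serve as Boolean variables. Such a variable is useful for a reduction if it can be coupled to its own negation. The main step shows that in a core this is always possible.

### 3.1 Gadgets and Switches

Let $U_s$ be finite, possibly empty, sets of *free* copies. A *gadget* is a vector $w\in L(Y\sqcup U)$, with weights of any sign. The copies in $Y$ are *pinned*: a labeling of a gadget is a map $q\colon U\to Y$, extended by the identity on $Y$. Its energy is given by (2). Gadgets may be added, and they then share the pinned copies.

A gadget is *positive* if all its components are positive. The product of uniform distributions is positive, so every gadget is a difference of two positive ones.

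A *field* at $s$ is a function on $Y_s$ that is the energy of a gadget with one free copy, belonging to $s$. Fields at $s$ form a linear space. A *bond* is a function on $Y_s\times Y_t$, $s\ne t$, that is the energy of a *non-negative* gadget with two free copies, belonging to $s$ and $t$.

**Statement 3.3.**

(a) Fix the labels of all free copies of a gadget except one. Then its energy becomes a field. If two copies of different nodes are left free, it becomes a difference of two bonds.

(b) Every $a\in Y_s$ is the unique optimal label of some positive gadget with one free copy. In particular, fields separate labels.

*Proof.* (a) Apply the linear extension of the map that sends each fixed copy to the pinned copy of its label.

(b) In $\mu^\circ$, move the weights of the copy $a$ to a free copy. Giving it a label other than $a$ produces a non-injective map, which has larger energy by Lemma 2.8(a). Now add a small positive gadget. ∎

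Each labeling $q$ defines the linear functional $w\mapsto E_w(q)$ on $L(Y\sqcup U)$. By Statement 3.3(b), distinct labelings define distinct functionals, so we identify the two. Let $\Pi_U$ be their convex hull, and let $\operatorname{Opt}(w)$ be the face on which $w$ is minimal. A face is *positive* if it equals $\operatorname{Opt}(w)$ for a positive $w$.

We use two standard facts. First, $\operatorname{Opt}(w')\subset\operatorname{Opt}(w)$ for all $w'$ close to $w$. Second, every face of $\operatorname{Opt}(w)$ equals $\operatorname{Opt}(w')$ for some $w'$ arbitrarily close to $w$. Hence faces of positive faces are positive.

**Definition 3.4.** A *switch* is an ordered pair $e=(q_0,q_1)$ of the endpoints of a positive edge of some $\Pi_U$. Its *reverse* is $\bar e=(q_1,q_0)$. Its *moves* are the pairs $(q_0(u),q_1(u))$ with $q_0(u)\neq q_1(u)$.

For a bond $\psi$ and pairs of labels $a=(a_0,a_1)$, $b=(b_0,b_1)$, let
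$$\Delta\psi(a,b)=\psi(a_0,b_0)+\psi(a_1,b_1)-\psi(a_0,b_1)-\psi(a_1,b_0).$$

**Lemma 3.5.**

(a) Any two labels in $Y_s$ are joined by a chain of moves of switches with one free copy.

(b) For every pair $a$ of distinct labels in $Y_s$ there are a bond $\psi$ and a move $b$ with $\Delta\psi(a,b)\ne0$.

Two switches *attract* each other if $\Delta\psi(a,b)<0$ for some bond $\psi$, some move $a$ of the first and some move $b$ of the second. This defines an undirected graph on switches, and reversal is an automorphism of it. A switch is *hard* if it lies in the same component as its reverse, and *easy* otherwise.

A component consists entirely of hard switches or entirely of easy ones. Reversal exchanges the easy components in pairs. We select one component from each pair and call its switches *upward*. A move is called hard, easy or upward if it belongs to a switch of that kind. For every bond,
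$$\begin{aligned}&\Delta\psi(a,b)\le0&&\text{if $a$ and $b$ are upward},\\ &\Delta\psi(a,b)=0&&\text{if one of them is easy and the other is hard}.\end{aligned} \tag{4}$$
Indeed, a violation of the first line would make an upward switch attract the reverse of an upward switch. A violation of the second would put an easy and a hard switch in one component.

### 3.2 Height Function

**Lemma 3.6.** There are fields $h_s$ that strictly increase along every upward move and are constant along every hard move.

*Proof.* Let $a$ be an upward move at $s$, and take $\psi$ and $b$ from Lemma 3.5(b). By (4), the move $b$ is easy. Reversing it if necessary, we may assume that it is upward, and then $\Delta\psi(a,b)<0$.

The function $\psi(\cdot,b_0)-\psi(\cdot,b_1)$ is a field. Its increment along any pair $a'$ is $-\Delta\psi(a',b)$. By (4), this is zero for hard moves and non-negative for upward moves, and it is positive for $a$. Let $h_s$ be the sum of these fields over the finitely many upward moves at $s$. ∎

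Let $\sim$ and $\approx$ be the equivalence relations on labels generated by hard moves and by easy moves, respectively. We extend both to labelings copy by copy.

The *height* $h(q)=\sum_s\sum_{u\in U_s}h_s(q(u))$ is the energy of a gadget, so it is linear on $\Pi_U$. For positive $w$, a *top labeling* is a vertex of $\operatorname{Opt}(w)$ of maximum height.

**Corollary 3.7.** Let $w$ be a positive gadget.

(a) Any two top labelings are $\sim$-equivalent.

(b) For every vertex $q$ of $\operatorname{Opt}(w)$ there is a top labeling $q'\approx q$.

(c) Suppose a group permutes the free copies of each node and preserves $w$. Then every top labeling is constant modulo $\sim$ on each orbit.

*Proof.* Every edge of $\operatorname{Opt}(w)$ is a switch. By Lemma 3.6, it is hard iff the height is constant on it. Part (a) follows because the face of maximum height has a connected edge graph. Part (b) follows because a path of strictly increasing height leads from any vertex to that face. In (c), the group acts linearly on $\Pi_U$ and preserves both $w$ and $h$. It therefore permutes the top labelings, and (a) applies. ∎

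### 3.3 All Switches are Hard

We construct two covers on the same copies. One forces all labels to be used, and the other is symmetric in all copies of each node.

Choose $N$ such that $N\mu^\circ$ is integer. Let $U_s$ be the set of words of length $N$ over $Y_s$ in which each $a$ occurs $N\mu^\circ_s(a)$ times. The symmetric group $S_N$ permutes positions and is transitive on each $U_s$. Let $H$ be the stabilizer of the first position. Its orbits are the sets $O_a$ of words that begin with $a$, for $a\in Y_s$. We read a tuple $\xi\in U_c$ as a word over $Y_c$ and define two distributions.

- Under $w^0_c$, draw $x_c$ from $\mu^\circ_c$, and then draw independent uniform words $\xi_s\in O_{x_s}$.
- Under $w^1_c$, draw a uniform word among those in which each $x_c$ occurs $N\mu^\circ_c(x_c)$ times.

Both vectors satisfy (1). For $w^0$ this is immediate. For $w^1$, the marginal of $w^1_c$ on $d$ is $S_N$-invariant and is supported on the single orbit that supports $w^1_d$. Both vectors are $H$-invariant, and $w^1$ is $S_N$-invariant.

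We regard $w^0$ and $w^1$ as gadgets with zero weight on the pinned copies. Let $D(q)=E_{w^1}(q)-E_{w^0}(q)$.

**Lemma 3.8.** Let $q\approx q'$, and let both labelings be constant modulo $\sim$ on each $O_a$. Then $D(q)=D(q')$.

**Theorem 3.9.** Every switch is hard.

*Proof.* We have $E_{w^0}(q)=\mathbb E\,\langle f,[p]\mu^\circ\rangle$, where $p(a)=q(u_a)$ for independent uniform words $u_a\in O_a$. Labeling each word by its first letter gives $p=\mathrm{id}$. So if $q$ is optimal for $w^0$, then by Lemma 2.8(a) every possible $p$ is a symmetry. It follows that
$$q(U_s)=Y_s\quad\text{for all }s. \tag{5}$$

Let $v$ be the product of uniform distributions on $Y\sqcup U$. Choose $\eta>0$ so small that $\operatorname{Opt}(w^0+\eta v)\subset\operatorname{Opt}(w^0)$. The gadgets
$$w(\tau)=(1-\tau)w^0+\tau w^1+\eta v,\qquad\tau\in[0,1],$$
are positive and $H$-invariant. By Corollary 3.7(a), the top labelings of $w(\tau)$ lie in one $\sim$-class. We claim that this class is locally constant in $\tau$.

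Let $\tau'$ be so close to $\tau$ that $\operatorname{Opt}(w(\tau'))\subset\operatorname{Opt}(w(\tau))$. Let $q$ be a top labeling for $\tau'$. It is a vertex of $\operatorname{Opt}(w(\tau))$, so Corollary 3.7(b) gives a top labeling $q'\approx q$ for $\tau$. By Corollary 3.7(c), both are constant modulo $\sim$ on each $O_a$. Lemma 3.8 then gives $D(q)=D(q')$.

The two labelings have equal energies at $\tau$. Passing to $\tau'$ adds $(\tau'-\tau)D$ to each, so their energies at $\tau'$ are equal too. Thus $q'$ lies in the smaller face and maximizes the height on the larger one. It is therefore a top labeling for both parameters, which proves the claim.

Consequently, a top labeling for $\tau=0$ is $\sim$-equivalent to one for $\tau=1$. The former satisfies (5). The latter is constant modulo $\sim$ on all of $U_s$, by Corollary 3.7(c) applied to $S_N$. Hence all labels in $Y_s$ are $\sim$-equivalent and every $h_s$ is constant. By Lemma 3.6 there are no upward moves, so there are no easy switches. ∎

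### 3.4 Reduction from Max-Cut

A chain of attractions from a switch to its reverse implements an edge of a cut problem. Theorem 3.9 provides such a chain at every label of every node outside $\mathcal A^*$.

**Lemma 3.10.** Let $s\notin\mathcal A^*$ and $a\in Y_s$. There are $\gamma>0$ and a polynomial time algorithm that turns a graph on $\{1,\dots,n\}$ of maximum degree at most 3 into a cover. The cover has copies $u_0,\dots,u_n$ of $s$ with the following properties.

(a) The weight of $u_0$ is at least $\gamma$, and that of every other $u_i$ is at least $\gamma/n$.

(b) Let $q$ be an optimal labeling with values in $Y$. Then $q(u_0)=\pi(a)$ for a symmetry $\pi$, and $z_i=[\![q(u_i)\ne q(u_0)]\!]$ is the lexicographically first maximum cut.

*Proof of Theorem 3.1(b).* For some $\delta\in(0,1/12)$ it is NP-hard to approximate Max-Cut within a factor $1-12\delta$ on graphs of maximum degree 3 [1]. We may assume that there are no isolated vertices, so the optimum is at least $n/4$.

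Apply Lemma 3.10 to the same graph for every $s\notin\mathcal A^*$, and let $\gamma$ be the smallest of the constants. Take the disjoint union of these covers, with equal shares of the weight. An optimal labeling of the union is optimal on each part. Put $\varepsilon=\gamma\delta/|\mathcal V|$.

Suppose we are given a node $s$ and an assignment as in the theorem. Fix a map $p$ in the support of an improving mapping into $Y$, and apply it to the assignment. By Statement 2.5, the result extends to an optimal labeling with values in $Y$.

In the part built for $s$, the assignment includes $u_0$ and misses at most $\delta n$ of the other $u_i$. We thus know a maximum cut on all but $\delta n$ vertices. Completing it arbitrarily loses at most $3\delta n$ edges, which is at most a $12\delta$ fraction of the optimum. ∎

### 3.5 Individual Labels

Call $f$ *generic* if three conditions hold: $E_f$ is injective, the relaxation has a unique optimum, and every box that is weakly persistent on covers is also strongly persistent on covers.

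**Statement 3.11.** Among real cost vectors, the non-generic ones lie in a semialgebraic set of measure zero.

**Corollary 3.12.** Let $f$ be generic and $a\in X_s$. If $a\notin Y^*_s$, no optimal labeling of a cover uses $a$. If $Y^*_s=\{a\}$, every optimal labeling gives $a$ to all copies of $s$. In the remaining case it is NP-hard to decide whether a given copy of $s$ in a given cover takes $a$ in some optimal labeling.

*Proof.* The first two claims hold by definition. By genericity, $Y^*$ is the only core and its only symmetry is the identity. In the cover of Lemma 3.10, every optimal labeling therefore has $q(u_i)=a$ iff $z_i=0$. So $n$ queries reveal a maximum cut. ∎

## 4 Computing the Maximum

In this section $f$ is part of the input. We have seen that $\mathcal A^*=\mathcal V$ iff the relaxation is tight, and tightness is NP-hard to decide [20, proof of Theorem 3.4]. We therefore either assume uniqueness or compute the kernel. For generic $f$ the kernel determines $\mathcal A^*$.

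### 4.1 Two Labels

**Theorem 4.1.** Let all nodes have two labels. Assume that $E_f$ has a unique minimizer $x^*$ and the relaxation a unique optimum $\mu^*$. Let $y$ be a labeling that agrees with the integer part of $\mu^*$. Then $\mathcal A^*$ is the largest set $\mathcal A$ for which $x\mapsto x[\mathcal A{\leftarrow}y]$ is relaxed-improving.

*Proof.* Every such $\mathcal A$ is contained in $\mathcal A^*$ by definition. Conversely, let $\omega$ be an improving mapping into a core, and let $p$ be in its support. By Statement 2.5, $p(x^*)=x^*$ and $[p]\mu^*=\mu^*$.

By the first equality, at each node $s$ the map $p$ is either the identity or the constant $x^*_s$. In the latter case the second equality gives $\mu^*_s(x^*_s)=1$, so $x^*_s=y_s$. Thus $p$ overwrites some set containing $\mathcal A^*$ with $y$. The powers of $\omega$ converge to the overwrite on the union of these sets, which is therefore improving. ∎

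The two-phase method [20, §2.9] computes this largest set in polynomial time. It thus attains the limit of Theorem 3.1, for every order and every local relaxation.

### 4.2 Multilabel Problems

**Statement 4.2.** For every $n$ there is a pairwise energy with $n+4$ nodes and at most three labels per node such that, for BLP, $|\mathcal A^*|\ge n$ while no deterministic improving map eliminates a label.

The following algorithm grows a box from inside, as in [22, 21]. Where those methods use one prescribed substitution, it optimizes over all maps into the box. Let
$$g_Y(\mu)=\langle f,\mu\rangle-\min_{p\colon X\to Y}\langle f,[p]\mu\rangle.$$
The *support* of $\mu$ is the box of labels $a$ with $\mu_s(a)>0$.

> **Algorithm 1: Kernel**
> 1. Let $Y$ be the support of an optimal relaxed solution.
> 2. Among the minimizers of $g_Y$ over $\Lambda$, find $\mu$ maximizing $\sum_s\sum_{a\notin Y_s}\mu_s(a)$.
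> 3. If this sum is zero, return $Y$. Otherwise add the support of $\mu$ to $Y$ and go to step 2.

**Theorem 4.3.** Let $K=\max_s|X_s|\ge2$. Let $\theta$ be the treewidth of the graph on $\{s\mid |Y^*_s|\ge2\}$ that joins nodes sharing a non-zero term, with $\theta=0$ if this set is empty. Algorithm 1 returns $Y^*$ in time $K^{O(K(\theta+1))}$ times a polynomial in the input size.

## 5 Comparison Theorems

### 5.1 Methods Invariant under Graph Covers

In this subsection an energy is a list of terms, and several terms may have the same scope. An *$N$-fold graph cover* has $N$ copies of each node. It replaces each term by $N$ copies, which together use each copy of each of its nodes once. *Splitting* replaces every term $f_c$ by $M$ terms $f_c/M$, cf. [19].

A *method* assigns to every energy a box that contains a minimizer. It is *invariant* if splitting does not change its output, and if on a graph cover every copy receives the label set of its original node. No bound on the running time is assumed.

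**Theorem 5.1.** If an invariant method returns $Y$, then there is a BLP-improving randomized mapping into $Y$.

Under the assumptions of Theorem 4.1, the two-phase method therefore dominates all invariant methods at once.

### 5.2 Finite-Valued Languages

**Corollary 5.2** (Thapper and Živný [23, Theorem 1])**.** A finite-valued language that is not solved by BLP is NP-hard.

*Proof.* Take an instance with a gap. Give each term a private one-label node, so that all scopes are distinct, and add zero terms for $\varnothing$ and the singletons. Every BLP cover of this energy is a non-negative weighted sum of functions from the language. Apply Corollary 3.2. ∎

Corollary 3.2 is stronger in two ways. The hard instances are covers of the given gap instance, and they can be made consistent with any local relaxation for which the gap remains. Theorem 3.1 also identifies the hard variables. We do not reprove the characterization by binary fractional polymorphisms in [23].

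## 6 Conclusions

Randomized improving mappings certify exactly the label restrictions that hold on all covers. Unless P = NP, they also fix exactly the variables that can be determined on all covers in polynomial time.

### 6.1 Discussion

**Scope** On a particular instance one may still gain by probing or by tightening the relaxation. The theorem says that no efficient method can extend such a gain to all covers. A tighter local relaxation has fewer covers, and the theorem applies to it again.

**Assumptions** Finite costs are needed. A triangle of hard disequalities has a BLP gap, yet its covers are solved by testing bipartiteness. Ordinary graph covers would not suffice either, since those of a triangle are unions of cycles.

**Open Questions** We do not know whether an analogous dichotomy holds for semidefinite relaxations. It is also open whether hardness holds for graph covers of one fixed splitting of $f$, which would give instances of bounded degree.

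## A Proofs

We use strict complementarity for matrix games [3]. There is a pair of optimal mixed strategies such that a pure strategy is a best response to the opponent iff it is played with positive probability. For a rational matrix, the pair can be chosen rational.

### A.1 Completeness and Cores

*Proof of Statement 2.2.* Let $w$ be a cover. A lifted solution $\nu$ gives the point $\mu_c=\sum_\xi w_c(\xi)\nu_{c,\xi}$. This point lies in $\Lambda$ by (1) and has the same value. Conversely, $\mu\in\Lambda$ gives the lifted solution $\nu_{c,\xi}=\mu_c$.

If $w\notin\Lambda(U)$, take $X=U$ and separating costs with $\langle f,w\rangle<\min_{\mu\in\Lambda(U)}\langle f,\mu\rangle$. The identity labeling has energy $\langle f,w\rangle$, so the two values differ. ∎

*Proof of Theorem 2.6.* For (a)⇒(b), view $\mu$ as a cover and compare an optimal labeling in $Y$ with the identity. Statement 2.5 gives (c)⇒(a).

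For (b)⇒(c), consider the game whose rows are the maps $p\colon X\to Y$ and whose columns are the vertices $\mu$ of $\Lambda$. The row player receives $\langle f,\mu-[p]\mu\rangle$. The value is non-negative by (b). It is non-positive because the column player can choose a relaxed optimum. An optimal row strategy is the required $\omega$.

Suppose that (3) is strict outside $\Lambda(Y)$. A labeling $q$ that uses a label outside $Y$ has $[q]w\notin\Lambda(Y)$. Some $p\circ q$ then has smaller energy, so $q$ is not optimal.

Conversely, let $Y$ be strongly persistent on covers. Take a strictly complementary pair, and let $\mu$ be the mean of the column strategy. On the cover $\mu$, no map into $Y$ is better than the identity. The identity is therefore optimal, and so $\mu\in\Lambda(Y)$. Since $\Lambda(Y)$ is a face of $\Lambda$, vertices outside it have probability zero. Hence (3) is strict at these vertices, and by linearity at every point outside $\Lambda(Y)$. ∎

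*Proof of Lemma 2.8.* (a) Consider the same payoff, with rows $p\colon Y\to Y$ and with the vertices of $\Lambda(Y)$ as columns. The value is again zero. Take a strictly complementary pair. Let $\omega$ be the row strategy, $T$ its support, and $\mu^\circ$ the mean of the column strategy.

Then $T$ is the set of minimizers of $\langle f,[p]\mu^\circ\rangle$, and it contains the support of every optimal row strategy. So $T$ contains all symmetries. It is closed under composition, because $\omega\circ\omega$ is optimal.

Let $p\in T$. Every cover has an optimal labeling $q$ in $Y$, and $p\circ q$ is optimal by the argument of Statement 2.5. So $p(Y)$ is weakly persistent on covers, and $p(Y)=Y$ by minimality. Thus $T$ is a group of bijections.

Given $\mu\in\Lambda(Y)$, choose $\pi\in T$ minimizing $\langle f,[\pi]\mu\rangle$. Since
$$\sum_p\omega(p)\langle f,[p\circ\pi]\mu\rangle\le\langle f,[\pi]\mu\rangle,$$
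all elements of $T\circ\pi=T$ give the same value. So $T$ consists of symmetries.

Finally, if $\mu^\circ_s(a)=0$, then changing the identity at $a$ would give a non-injective minimizer.

(b) If $|Y_s|=1$, then $s\in\mathcal A^*$ by Theorem 2.6. Conversely, let $s\in\mathcal A^*$. Start from an optimal labeling of the cover $\mu^\circ$. Apply Statement 2.5 first with a map that is constant at $s$, and then with a map into $Y$. The result is a minimizer $Y\to Y$ that is constant at $s$. It is bijective by (a), so $|Y_s|=1$. ∎

### A.2 Switches

*Proof of Lemma 3.5.* (a) Take the gadgets of Statement 3.3(b) for the two labels, on the same free copy. For every $w$ on the segment between them, $\operatorname{Opt}(w)$ is a positive face. Its vertices therefore lie in one component of the graph of positive edges. This component is locally constant along the segment, since $\operatorname{Opt}(w')\subset\operatorname{Opt}(w)$ for nearby $w'$. So it contains both labels.

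(b) Suppose the claim fails for $a=(a_0,a_1)$. By (a) and telescoping, $\Delta\psi(a,b)=0$ for all bonds and all pairs of labels $b$.

In any gadget, consider the change of energy when a free copy $u$ of $s$ passes from $a_0$ to $a_1$. By Statement 3.3(a), it does not depend on the labels of free copies of other nodes. It does not depend on the other copies of $s$ either, since they share no term with $u$.

Apply this to $\mu^\circ$ with all its copies made free. Fix $z\in Y_{\mathcal V}$ and give the label $z_t$ to all copies of each $t\neq s$. By (1), the change equals $\mu_s^\circ(u)\,\kappa$, where
$$\kappa=E_f(z[s{\leftarrow}a_1])-E_f(z[s{\leftarrow}a_0]).$$
Now label the other copies by the identity instead. By Lemma 2.8(a), the change is positive for $u=a_0$ and negative for $u=a_1$. So $\kappa$ is both positive and negative, a contradiction. ∎

*Proof of Lemma 3.8.* We use two properties of $D$.

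(i) *If a labeling $x$ is constant on every orbit outside one set $U_s$, then $D(x)=0$.* A term evaluated at $x(\xi)$ then depends only on the first letters of $\xi$ and, if $s\in c$, on $\xi_s$. Under both $w_c^0$ and $w^1_c$ the first letters have law $\mu^\circ_c$. Given these letters, $\xi_s$ is uniform on its orbit by $H$-invariance.

(ii) *Let $x\sim x'$ differ only on $U_t$, and let $s\ne t$. Then $D(x)-D(x')$ does not change when their common restriction to $U_s$ is replaced by an $\approx$-equivalent one.* By telescoping, it suffices to consider one hard move at a copy of $t$ and one easy move at a copy of $s$. That case follows from Statement 3.3(a) and (4).

Choose a representative of each orbit. Let $r$ and $r'$ give every copy the label of its representative under $q$ and $q'$, respectively. Then $r\sim q$, $r'\sim q'$ and $r\approx r'$. Let $r[T{\leftarrow}q]$ equal $q$ on the copies of nodes in $T$, and $r$ elsewhere. By Möbius inversion,
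$$D(q)=\sum_{S\subset\mathcal V}D_S(q,r),\qquad D_S(q,r)=\sum_{T\subset S}(-1)^{|S\setminus T|}D(r[T{\leftarrow}q]),$$
and likewise for $(q',r')$. For $|S|\le1$, both $D_S(q,r)$ and $D_S(q',r')$ vanish by (i).

Let $|S|\ge2$. Replace $(q,r)$ by $(q',r')$ on one set $U_s$ at a time. Throughout, the two labelings of the current pair remain $\sim$-equivalent. At the step for $s$, choose $t\in S\setminus\{s\}$ and group the summands $T$ and $T\cup\{t\}$ for $t\notin T$. Each group is a difference of the form (ii), so it does not change. Hence $D_S(q,r)=D_S(q',r')$. ∎

### A.3 NP Hardness

*Proof of Lemma 3.10.* Since $|Y_s|\ge2$, Lemma 3.5(a) gives a switch $e$ with one free copy and with move $(a,a')$. By Theorem 3.9 there is a chain $e=e_0,e_1,\dots,e_k=\bar e$ of attracting switches.

Fix positive gadgets that expose these edges, using the same one for $e_0$ and $e_k$. Fix also bonds that witness the attractions. Each is chosen from a non-empty relatively open subset of a rational cone, so all can be taken rational.

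*Positions.* An optimal labeling $q$ of the gadget of a switch $(q_0,q_1)$ is a point $(1-\lambda)q_0+\lambda q_1$ of the edge. Call $\lambda$ its *position*. For every free copy $u$ and every field $\ell$ at its node,
$$\ell(q(u))=(1-\lambda)\,\ell(q_0(u))+\lambda\,\ell(q_1(u)). \tag{6}$$
Fields separate labels. So at any copy that the switch moves, some rational field equals $\lambda$ up to an additive constant.

*Links.* Take disjoint gadgets of two consecutive switches, and put the witnessing bond on the two copies concerned. A bond is a field in each argument. By (6), on optimal labelings it is affine in each of the positions $\lambda,\lambda'$, and the coefficient of $\lambda\lambda'$ is $\Delta\psi<0$. Scaling it by a positive number and adding fields, we obtain a *link*. Up to a constant, its energy is
$$\lambda(1-\lambda')+\lambda'(1-\lambda).$$
Its negative weights come only from the fields. They therefore lie on tuples on which one of the two switch gadgets is positive.

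*The graph.* For each vertex $i$ take a gadget of $e$, with free copy $u_i$ and position $\lambda_i$, and add the field $2^{-i}\lambda_i$. For each edge $ij$ take fresh gadgets of $e_1,\dots,e_{k-1}$ and link them along the chain. The gadget of $i$ plays the role of $e_0$. The gadget of $j$ plays the role of $e_k$, with position $1-\lambda_j$.

Multiply all switch gadgets by $M$. Each of them meets at most three links and one further field, all with bounded weights. A sufficiently large $M$, independent of the graph, therefore has two effects.

- All weights are non-negative, and each $u_i$ has weight at least 1.
- Replacing a non-optimal labeling of one switch gadget by an optimal one strictly decreases the total energy.

So in an optimal labeling every switch gadget has a position, and the energy is a multi-affine function $\Phi$ of the positions. All 0-1 position vectors are attainable. On them, the links of the edge $ij$ have minimum total cost $[\![\lambda_i=\lambda_j]\!]$. Since $\sum_i2^{-i}<1$, every 0-1 minimizer of $\Phi$ has $(\lambda_1,\dots,\lambda_n)=z$, the lexicographically first maximum cut.

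At any position vector, $\Phi$ equals its expectation under independent rounding. Hence every minimizer has $\lambda_i=z_i$ for all $i$. In other words, $u_i$ has label $a$ if $z_i=0$ and label $a'$ otherwise.

*Removing the pins.* Add $M'n\,\mu^\circ$ on the pinned copies and let all copies be free. Dividing by the total mass, which is $O(n)$, gives a cover. Let $u_0$ be the formerly pinned copy $a$. Property (a) follows.

Before the division, the energy of everything except the added part ranges over an interval of length $O(n)$. So for a large constant $M'$, every optimal labeling $q$ with values in $Y$ restricts on the formerly pinned copies to a minimizer for $\mu^\circ$. By Lemma 2.8(a), this restriction is a symmetry $\pi$. Then $\pi^{-1}\circ q$ has the same energy and respects the pins, which gives (b). The cover has $O(n)$ non-zero weights, each of $O(n)$ bits. ∎

*Proof of Statement 3.11.* The first two conditions fail only on finitely many hyperplanes. For the third, fix a box $Y\ne X$. Let $g$ be the cost vector that charges 1 for each label outside $Y$. If $Y$ is weakly persistent on covers for $f$, it is strongly persistent on covers for $f+\tau g$ for all $\tau>0$.

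Each line parallel to $g$ thus contains at most one $f$ for which $Y$ is weakly but not strongly persistent. The set of such $f$ is semialgebraic by Theorem 2.6, whose proof applies to real costs. By Fubini's theorem it has measure zero. ∎

### A.4 Algorithms and Comparisons

*Proof of Statement 4.2.* Take binary variables $x_1,x_2,x_3,z_1,\dots,z_n$ and a variable $y\in\{0,1,2\}$. Let the energy be
$$[\![x_1{=}x_2]\!]+[\![x_2{=}x_3]\!]+[\![x_3{=}x_1]\!]+g(y,x_1)+\sum_i\big|z_i-[\![y{=}2]\!]\big|,$$
where $g(2,j)=3$ and $g(i,j)=4[\![i\ne j]\!]$ for $i\in\{0,1\}$.

Send every $z_i$ to 0, and send the label 2 to 0 or 1 with equal probability. This lowers the cost of $g(2,j)$ from 3 to an expected 2, and it makes the last sum zero. The mapping is therefore improving, and $|\mathcal A^*|\ge n$.

The relaxation has a unique optimum, of value 0. It is uniform on $\{0,1\}$ at $x_1,x_2,x_3,y$ and has $z_i=0$. By Statement 2.5, an idempotent improving map $p$ fixes all labels in its support. Consider a labeling with $y=2$, all $z_i=1$, and $x_1$ different from the image of the label 2. Unless $p$ is the identity, it increases the energy of this labeling. Every improving map has an idempotent power, so every improving map is bijective. ∎

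*Proof of Theorem 4.3.* Call $\mu\in\Lambda$ *stable* if the identity is an optimal labeling of the cover $\mu$. Relaxed optima are stable. So is $[q]w$ whenever $q$ is optimal for a cover $w$. Hence $Y^*$ is the union of the supports of stable points.

For any $r\colon X\to X$ and $p\colon X\to Y$, the map $p\circ r$ goes into $Y$. Therefore
$$g_Y([r]\mu)-g_Y(\mu)\le\langle f,[r]\mu\rangle-\langle f,\mu\rangle.$$
It follows that every minimizer of $g_Y$ is stable, and $Y\subset Y^*$ holds throughout.

At termination all minimizers lie in $\Lambda(Y)$. There $g_Y\ge0$, as is seen by choosing $p$ to be the identity on $Y$. A stable point has $g_Y\le0$, so it is a minimizer and lies in $\Lambda(Y)$. Thus $Y=Y^*$.

There are at most $K|\mathcal V|$ iterations. Evaluating $g_Y$ is an energy minimization whose variables are the maps $X_s\to Y_s$. Each has at most $K^K$ values, and only one value if $|Y_s|=1$. Since $Y\subset Y^*$, this problem has treewidth at most $\theta$. A decomposition of width $O(\theta+1)$ can be found in time $2^{O(\theta)}$ times a polynomial [17]. Dynamic programming then finds an optimal $p$ within the stated time. This is a separation oracle for the epigraph of $g_Y$, so the two linear programs in step 2 need polynomially many calls [6]. ∎

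*Proof of Theorem 5.1.* The construction resembles those in [24, 2]. By continuity, it suffices to verify Theorem 2.6(b) for rational $\mu$.

Let $N\mu$ be integer. Take $N$ copies of each node $s$, and mark $N\mu_s(a)$ of them with $a$. By (1), for each $c$ the copies of its nodes can be partitioned into $N$ tuples, of which $N\mu_c(x_c)$ are marked $x_c$.

Consider the group of all permutations of copies that preserve nodes and marks, and let $M$ be its order. The $M$ images of these partitions define an $N$-fold graph cover of the $M$-fold splitting of $f$. Its energy at a labeling $q$ is $N\,\mathbb E\langle f,[p]\mu\rangle$. Here $p(a)$ is the label under $q$ of an independent uniform copy marked $a$, and unused labels are sent into $Y$ arbitrarily.

The marking itself has energy $N\langle f,\mu\rangle$. By invariance, some minimizer has values in $Y$. At least one of its maps $p$ therefore satisfies $\langle f,[p]\mu\rangle\le\langle f,\mu\rangle$. ∎
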